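# 1-Bit Matrix Completion under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-bit matrix completion, a real matrix of approximately low rank is estimated from random signs of some of its entries. Shen, Awasthi and Li proved a mean squared error of order $\sqrt{rd/n}$ when the signs are flipped at a common known rate. They left open the case of bounded (Massart) noise, where every entry has its own unknown flip probability, at most $\tau_{\max}<1/2$. We settle this case.

Under bounded noise, the law of an observation determines its entry only up to an interval. We construct intervals of this form whose mean squared distance to the true entries is $\mathcal O((1-2\tau_{\max})^{-1}\sqrt{rd/n})$. This bound contains the earlier theorem, gives consistent sign recovery, and is minimax optimal. For exact rank $r\ge3$, the minimax rate is $\frac{rd}{n}\log\frac{n}{rd}$, including the logarithm. We also determine the exact limit of the minimax Frobenius risk, which a convex program attains at moderate noise levels. Finally, we recover the signs to error $\epsilon$ in polynomial time from $d\,(r/\epsilon)^{\mathcal O(\log(1/\epsilon))}+d\log d$ samples. Assuming that sparse noisy parities are hard, the exponent of $r$ has the optimal order.

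## 1 Introduction

A recommender system often records only whether a user liked an item. Davenport et al. [12] modeled such data as random signs whose biases are given by a known link function applied to a matrix $M$. They showed that $M$ can be estimated from a small fraction of the signs when its entries and nuclear norm are bounded.

Recorded signs can also be wrong. Shen, Awasthi and Li [23] allowed each sign to be flipped with a random probability $\tau$ of known mean. Their main theorem bounds the mean squared error of a maximum likelihood estimator by a multiple of $\sqrt{rd/n}$, where $r$ is the rank parameter, $d$ the dimension and $n$ the sample size. The proof absorbs the flips into a new, known link.

This is impossible if the flip probabilities are unknown and vary across entries, perhaps as a function of $M$. That model, called bounded noise, was tested experimentally in [23], and its analysis was left open. We address two questions: **(a)** what can be recovered under bounded noise, and at what rate? **(b)** how much of this is possible in polynomial time?

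**Contribution.** We extend the main theorem of [23] to bounded noise with no loss in the rate and no further assumption on $M$ (Theorem 1). The estimator reports an interval for each entry. For a common known flip rate the intervals are points, and we recover the earlier bound with an exponentially small failure probability. In general, the intervals yield consistent sign estimates, and their midpoints attain the exact limiting Frobenius risk. Theorem 4 gives matching lower bounds.

The estimators of Theorem 1 are not efficient, so we give two that are. A convex program attains the limiting Frobenius risk with leading constant one at moderate noise levels (Theorem 2). A second algorithm recovers the signs at every noise level, without knowing the link, the rank or the noise range (Theorem 3). The exponent of $r$ in its sample size is $\mathcal O(\log(1/\epsilon))$, and this order is necessary under the sparse LPN assumption (Theorem 5). Only Theorem 5 is conditional.

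### 1.1 Related Work

For a known link, the rate $\sqrt{rd/n}$ is established in [12] for nuclear-norm balls and in [5] for max-norm balls. For exact rank, Klopp et al. [16] give an upper bound of order $rd\log(d)/n$ and a lower bound of order $rd/n$. In these results and in [23], the mean of an observation is a known function of its entry.

Bounded noise comes from classification [20]. Efficient learners for generalized linear models with such noise [9, 8] reach the error rate of the worst permitted noise, which need not give consistent signs. Hardness results for halfspaces appear in [14].

Reporting the set of values compatible with a distribution is standard in partial identification [19]. The closest technical work is that of Appel and Kosoy [1], who estimate set-valued models by betting and obtain bounds in terms of uniform covering numbers. Theorem 1(b) adapts their argument. Theorem 1(a) avoids covers by combining defensive forecasting [24] with the Rademacher potentials of [7, 22].

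Our convex program uses a matching loss [2] and, as in [17], the known sampling rate. Its new ingredient is the choice of surrogate link. Theorem 3 combines a spectral form of multicalibration [15] with polynomial certificates, an idea used for Gaussian halfspaces in [13]. The reduction from noisy parities follows the general approach of [11], and its duality step is related to [10]. The logarithm in Theorem 4(c) is analogous to the one for rich classes in [20].

**Notation.** Matrices have size $d_1\times d_2$ with $d_1,d_2\ge2$. We put $d=d_1+d_2$ and $N=d_1d_2$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The length of an interval $J$ is $|J|$, and $\operatorname{sign}(0)=1$. The letter $\mathrm C$ denotes absolute constants that may vary between lines.

## 2 Problem Setup

Let $f:[-\alpha,\alpha]\to[0,1]$ be a differentiable link and put $h=2f-1$. We assume $\kappa:=\inf h'>0$ and $L:=\sup h'<\infty$.

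Independently for each entry, a sign is drawn that equals $+1$ with probability $f(M_{ij})$, and it is then flipped with probability $\tau_{ij}$. The resulting sign $Y_{ij}$ has mean
$$P_{ij}=(1-2\tau_{ij})\,h(M_{ij}),\qquad 0\le\tau_{\min}\le\tau_{ij}\le\tau_{\max}<\tfrac12. \tag{1}$$
Only $\tau_{\min}$ and $\tau_{\max}$ are known. The $\tau_{ij}$ are fixed before sampling and may depend on $M$ in any way. We observe $Y_{ij}$ for $(i,j)\in\Omega$, under the assumptions of [23]:

- (A1) Each entry belongs to $\Omega$ independently with probability $\nu=n/N$.
- (A2) $\|M\|_\infty\le\alpha$.
- (A3) $\|M\|_*\le\alpha\sqrt{rN}$.

Throughout, $r\le\min\{d_1,d_2\}$ is a positive integer and $d\log d\le n\le N$. Let $\mathcal K$ be the set defined by (A2) and (A3), and let $\mathcal K_0\subset\mathcal K$ consist of its matrices of rank at most $r$.

Giving each entry an independent copy of a random variable $\tau$, as in the likelihood of [23], is the case $\tau_{\min}=\tau_{\max}=\mathbb E\tau$. The usual bounded noise model is the case $\tau_{\min}=0$.

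To describe what an observation can reveal, put
$$b_-=1-2\tau_{\max},\qquad b_+=1-2\tau_{\min},\qquad \lambda=b_-\kappa,\qquad \Lambda=b_+L.$$
Note that $\alpha\lambda\le1$. Let $p_-(m)$ and $p_+(m)$ be the smaller and the larger of $b_-h(m)$ and $b_+h(m)$. Both functions have difference quotients in $[\lambda,\Lambda]$. Call $(m,p)$ *admissible* if $p_-(m)\le p\le p_+(m)$. Model (1) says exactly that every pair $(M_{ij},P_{ij})$ is admissible.

For $q\in[-1,1]$ define
$$J(q)=[J_-(q),J_+(q)],\qquad J_-=p_+^{-1},\quad J_+=p_-^{-1},$$
where each inverse is extended by $-\alpha$ below its domain and by $\alpha$ above it. The endpoints are nondecreasing and $1/\lambda$-Lipschitz. Whenever some $m$ makes $(m,q)$ admissible, $J(q)$ is the set of all such $m$. Otherwise $J(q)$ is a single point.

An oracle that knew $P_{ij}$ could report $J(P_{ij})$, which contains $M_{ij}$. We ask for intervals from the same family, and measure a matrix $Q\in[-1,1]^{d_1\times d_2}$ by
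$$\mathcal L(Q,M)=\frac1N\sum_{i,j}\operatorname{dist}\big(M_{ij},J(Q_{ij})\big)^2 .$$
When $b_-=b_+$, every $J(q)$ is a point and $\mathcal L$ is the mean squared error used in [23].

In general, $\mathcal L$ controls two familiar losses. Let $\omega=\frac12\max_q|J(q)|$, and let $\widehat M_{ij}$ be the midpoint of $J(Q_{ij})$. The triangle inequality gives
$$N^{-1/2}\|\widehat M-M\|_F\le\omega+\sqrt{\mathcal L(Q,M)}. \tag{2}$$
If $f(0)=1/2$, then $J(q)$ lies on the same side of zero as $q$. Hence $S=\operatorname{sign}(Q)$ satisfies
$$\mathcal L_{\rm sign}(S,M):=\frac1N\sum_{i,j}M_{ij}^2\,\mathbf 1_{\{S_{ij}\ne\operatorname{sign}(M_{ij})\}}\le\mathcal L(Q,M). \tag{3}$$

## 3 Main Results

Our bounds involve $\omega$ and the rate
$$R_n=\frac{\alpha}{\lambda}\sqrt{\frac{rd}{n}}=\frac{\alpha}{(1-2\tau_{\max})\kappa}\sqrt{\frac{rd}{n}}.$$

### 3.1 Upper Bound

**Theorem 1 (Upper Bound).** *Assume (A1) and model (1).*

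*(a) There is an estimator $\widehat Q$ such that, for every $M\in\mathcal K$, with probability at least $1-e^{-d}$,*
$$\mathcal L(\widehat Q,M)\le\mathrm C R_n.$$

*(b) There is an estimator $\widehat Q$ such that, for every $M\in\mathcal K_0$, with probability at least $1-2e^{-d}$,*
$$\mathcal L(\widehat Q,M)\le\frac{\mathrm C\,rd}{\lambda^2n}\log\Big(2+\frac{n}{rd}\Big).$$

*Both bounds also hold in expectation.*

To compare with [23], take $b_-=b_+$ and write $g=\mathbb E\tau+(1-2\mathbb E\tau)f$. Their coefficient of $\sqrt{rd/n}$ is a multiple of $\alpha\rho_\alpha^+\rho_\alpha^-$, where
$$\rho_\alpha^+=\sup\frac{|g'|}{g(1-g)},\qquad \rho_\alpha^-=\sup\frac{g(1-g)}{(g')^2}.$$
(The factor $\alpha$ appears in their Lemma 3 and is omitted from their theorem.) Since $\rho_\alpha^+\rho_\alpha^-\ge\sup 1/g'=2/\lambda$, part (a) gives their error bound for every link.

For the three standard links, with unit scale, the constants are as follows.

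- Logistic: $1/\kappa\le2e^{\alpha}$.
- Probit: $1/\kappa=\sqrt{\pi/2}\,e^{\alpha^2/2}$.
- Laplacian: $1/\kappa=e^{\alpha}$.

In each case the sample size scales as $(1-2\tau_{\max})^{-2}$. The exponents stated in [23] for a common known rate are $-4$, $-6$ and $-2$, respectively.

We next give a convex program. For odd $h$, define $m_1\in(0,\alpha]$ by $b_+h(m_1)=b_-h(\alpha)$, and put $\mu=b_+h'(m_1)\ge\lambda$. Let
$$\gamma(s)=\mu\min\{s-\omega,\ s/2\},\qquad \psi(x)=\max_{-\alpha\le m\le x}\big[p_+(m)+\gamma(x-m)\big].$$
The function $\psi$ is continuous and has difference quotients at least $\mu/2$, so an antiderivative $\Psi$ is strongly convex. Define
$$\widehat M=\operatorname*{argmin}_{X\in\mathcal K}\ \sum_{i,j}\Psi(X_{ij})-\frac1\nu\sum_{(i,j)\in\Omega}Y_{ij}X_{ij}. \tag{4}$$

**Theorem 2 (Convex Program).** *Suppose that $h$ is odd, and concave on $[0,\alpha]$. Then $\omega=(\alpha-m_1)/2$. If $\omega\le\alpha/4$, then for every $M\in\mathcal K$, with probability at least $1-1/d$,*
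$$\frac1N\|\widehat M-M\|_F^2\le\omega^2+\mathrm CR_n.$$
*If $b_-=b_+$, this bound holds for every link, using $\mu=\lambda$ in (4).*

All three standard links have the required shape. For the logistic link with $\alpha=1$ and $\tau_{\min}=0$, the condition $\omega\le\alpha/4$ permits $\tau_{\max}=0.23$. If $\omega>\alpha/4$, the zero matrix has error at most $16\omega^2$, and the more informative goal is to recover intervals and signs.

**Theorem 3 (Polynomial Time).** *There is a randomized polynomial-time estimator $\widehat Q$, using only the data and $n$, with the following property. Let $M\in\mathcal K$, $0<\epsilon\le1/2$ and $0<\eta\le1$, and suppose that*
$$n\ge d\,(r/\epsilon)^{\mathrm C\eta^{-1/2}\log(1/(\alpha\lambda\epsilon))}.$$
*Then the expected fraction of entries satisfying*
$$\operatorname{dist}\big(M_{ij},J(\widehat Q_{ij})\big)>\eta\,|J(\widehat Q_{ij})|+\epsilon\alpha \tag{5}$$
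*is at most $\epsilon$. If $f(0)=1/2$ and $\eta=\lambda/\Lambda$, then $\mathbb E\,\mathcal L_{\rm sign}(\operatorname{sign}(\widehat Q),M)\le2\alpha^2\epsilon$.*

### 3.2 Lower Bound

Below, the worst case is taken over both the matrix and the flip probabilities.

**Theorem 4 (Lower Bound).** *Suppose that $h$ is odd.*

*(a) The minimax expected value of $N^{-1}\|\widehat M-M\|_F^2$ over $\mathcal K_0$ is at least $\omega^2$.*

*(b) For each of the losses $\mathcal L$, $\mathcal L_{\rm sign}$ and $N^{-1}\|\widehat M-M\|_F^2$, the minimax risk over $\mathcal K$ is at least*
$$\mathrm C^{-1}\min\{\alpha^2,L^{-2}\}\,\min\Big\{1,\ \frac1{1-2\tau_{\max}}\sqrt{\frac{rd}n}\Big\}.$$

*(c) If $\tau_{\min}<\tau_{\max}$, $r\ge3$ and $n\ge22rd$, the minimax risk for $\mathcal L$ over $\mathcal K_0$ is at least $c\,\frac{rd}{n}\log\frac n{rd}$. Here $c>0$ depends only on $f,\alpha,\tau_{\min},\tau_{\max}$.*

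By (2), Theorem 1(a) and Theorem 4(a), the minimax mean squared error tends to exactly $\omega^2$ as $n/(rd)\to\infty$.

For the computational bound we use the following standard assumption. See [4] for background, and [18] for sum-of-squares evidence below $D^{\ell/2}$ samples.

**Sparse LPN assumption.** Let $v\in\{\pm1\}^D$ be uniform. A planted sample is $(I,\zeta\prod_{i\in I}v_i)$, where $I$ is a uniform $\ell$-subset of $[D]$ and $\zeta$ is an independent sign of mean $1/2$. A null sample has a uniform label instead. For every sufficiently large constant $\ell$, every polynomial-time test has advantage $o(1)$, as $D\to\infty$, in distinguishing $\lfloor D^{\ell/3}\rfloor$ planted samples from as many null samples.

**Theorem 5 (Computational Lower Bound).** *Suppose that $h$ is odd and $\tau_{\min}<\tau_{\max}$. Under the sparse LPN assumption, there are $c,\epsilon_0>0$, depending only on $f,\alpha,\tau_{\min},\tau_{\max}$, such that the following holds for every fixed $\epsilon\le\epsilon_0$. No polynomial-time estimator achieves $\mathbb E\,\mathcal L_{\rm sign}\le\epsilon$ on all instances with $r$ sufficiently large, $M\in\mathcal K_0$ and*
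$$n\ge r^{\,c\log(1/\epsilon)}\,d\log d.$$

**Table 1.** Results under bounded noise, for a fixed odd $h$, fixed $\alpha$ and large $n/(rd)$. The noise range is also fixed in the last three rows.

| Quantity | Value | Theorems |
|---|---|---|
| Minimax $\mathcal L$ or $\mathcal L_{\rm sign}$ over $\mathcal K$ | $\Theta(\min\{1,(1-2\tau_{\max})^{-1}\sqrt{rd/n}\})$ | 1(a), 4(b) |
| Minimax $\mathcal L$ over $\mathcal K_0$, $r\ge3$ | $\Theta(\frac{rd}n\log\frac n{rd})$ | 1(b), 4(c) |
| Limiting minimax mean squared error | $\omega^2$ | 1(a), 2, 4(a) |
| Exponent of $r$ for sign error $\epsilon$ in polynomial time | $\Theta(\log(1/\epsilon))$, under sparse LPN | 3, 5 |

### 3.3 Proof Sketch

Let $\phi(m,q)$ be $m$ minus its projection onto $J(q)$. This function is continuous and 1-Lipschitz in $m$, and $|\phi(m,q)|=\operatorname{dist}(m,J(q))$. Every admissible pair $(m,p)$ satisfies
$$\phi(m,q)\,(p-q)\ge\lambda\,\phi(m,q)^2. \tag{6}$$
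Indeed, if $m>J_+(q)$, then $J_+(q)<\alpha$ and so $p_-(J_+(q))\ge q$. It follows that $p-q\ge p_-(m)-p_-(J_+(q))\ge\lambda(m-J_+(q))$. The case $m<J_-(q)$ is symmetric.

Thus we need not estimate $P$, which may have full rank. It suffices to make the residuals $Y-Q$ nearly uncorrelated with $\phi(X,Q)$ for every $X\in\mathcal K$.

We do this sequentially. List the entries in a fixed order $t=1,\dots,N$, and let $\xi_t$ indicate that entry $t$ is observed. The estimate $\widehat Q_t=q_t$ uses only the earlier entries.

Let $\mathcal X$ be a compact set of matrices. Let $(\phi_g)_{g\in\mathcal G}$ be a finite family of continuous functions that are 1-Lipschitz in their first argument. Let $\sigma_t$ be independent variables that equal each of $\pm1$ with probability $\nu/2$ and are zero otherwise. Define
$$\Phi_t=\sum_{g\in\mathcal G}\mathbb E_\sigma\max_{X\in\mathcal X}\Big[\sum_{s\le t}\xi_s(Y_s-q_s)\phi_g(X_s,q_s)+2\sum_{s>t}\sigma_sX_s\Big].$$
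Given the first $t-1$ rounds, write $F_0$ for the value of $\Phi_t$ when $\xi_t=0$. Write $F_y(q)$ for its value when $\xi_t=1$, $Y_t=y$ and $q_t=q$.

**Lemma 6.** *There is a number $\Delta_t$, determined by the first $t-1$ rounds, such that $|\Delta_t|\le2|\mathcal G|\max_{X\in\mathcal X}|X_t|$ and*
$$\Phi_{t-1}=F_0+\nu\Delta_t,\qquad \min_{q\in[-1,1]}\max_{y=\pm1}F_y(q)\le F_0+\Delta_t.$$

Choosing a minimizer makes $\Phi_t$ a supermartingale whose initial value is a Rademacher complexity. With (6), this gives Theorem 1(a). For Theorem 3 we take $\phi_g$ linear in its first argument, so that the maxima become spectral norms, and we test the residuals against Chebyshev polynomials of $M$. The appendices contain the full proofs.

## 4 Conclusion

The rate of [23] survives when a common known flip rate is replaced by arbitrary bounded flip probabilities, provided that each entry is estimated up to the ambiguity caused by the noise. This ambiguity costs exactly $\omega^2$ in the limiting mean squared error, and it does not prevent sign recovery. Under sparse LPN, however, efficient sign recovery needs a power of the rank that grows with the accuracy. Our study is theoretical, and the running time in Theorem 3 is a large polynomial. A practical algorithm with the same guarantee remains to be found.

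## References

[1] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[2] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[3] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

[4] K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[5] T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR*, 14, 2013.

[6] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

[7] N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

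[8] G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851, 2025.

[9] S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[10] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

[11] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[12] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3(3), 2014.

[13] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022.

[14] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

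[15] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] O. Klopp, J. Lafond, É. Moulines and J. Salmon. Adaptive multinomial matrix completion. *Electronic Journal of Statistics*, 9(2), 2015.

[17] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5), 2011.

[18] P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[19] C. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.

[20] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.

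[23] J. Shen, P. Awasthi and P. Li. Robust matrix completion from quantized observations. *AISTATS*, 2019.

[24] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A Proofs of the Upper Bounds

We use the following consequence of [3, Corollary 3.12 and Remark 3.13]. If $Z$ has independent centered entries with $|Z_{ij}|\le2$ and $\mathbb EZ_{ij}^2\le\nu$, then
$$\Pr\big(\|Z\|>\mathrm C\sqrt{\nu d}+x\big)\le d\,e^{-x^2/\mathrm C}\qquad(x\ge0).$$
Our standing assumption gives $\nu d\ge4\log d$. Hence
$$\|Z\|\le\mathrm C\sqrt{\nu d}\quad\text{in expectation and with probability at least }1-1/d. \tag{7}$$
We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds.

### A.1 Proof of Lemma 6

Put
$$U_g(X)=\sum_{s<t}\xi_s(Y_s-q_s)\phi_g(X_s,q_s)+2\sum_{s>t}\sigma_sX_s,$$
so that $F_0=\sum_g\mathbb E_\sigma\max_XU_g(X)$. With $\varepsilon$ a uniform sign, let
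$$H=\sum_g\mathbb E_{\sigma,\varepsilon}\max_X\,[U_g(X)+2\varepsilon X_t],\qquad\Delta_t=H-F_0.$$
Conditioning on whether $\sigma_t=0$ gives $\Phi_{t-1}=F_0+\nu\Delta_t$. The bound on $|\Delta_t|$ is immediate.

Fix $q$, $g$ and $\sigma$. The function $S(z)=\max_X[U_g(X)+z\phi_g(X_t,q)]$ is convex. If $y$ is a random sign of mean $q$, then $y-q$ is centered and lies in $[-2,2]$. Therefore
$$\begin{aligned}
\mathbb E\,S(y-q)&\le\tfrac12\big(S(2)+S(-2)\big)\\
&\le\tfrac12\max_{X,X'}\big[U_g(X)+U_g(X')+2|X_t-X'_t|\big]\\
&=\mathbb E_\varepsilon\max_X\,[U_g(X)+2\varepsilon X_t].
\end{aligned}$$
The second line uses the Lipschitz property. In the third, the absolute value is removed by symmetry between $X$ and $X'$. Averaging over $\sigma$ and summing over $g$ gives
$$\tfrac{1+q}2F_{1}(q)+\tfrac{1-q}2F_{-1}(q)\le H\quad\text{for every }q. \tag{8}$$

If $F_1(1)\ge F_{-1}(1)$, take $q=1$. If $F_{-1}(-1)\ge F_1(-1)$, take $q=-1$. Otherwise, continuity gives a $q$ with $F_1(q)=F_{-1}(q)$. In each case the left side of (8) equals $\max_yF_y(q)$. ∎

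### A.2 Proof of Theorem 1

Write $\phi_t=\phi(M_t,q_t)$. Then $|\phi_t|\le2\alpha$ and $\nu\sum_t\phi_t^2=n\mathcal L$.

**Part (a).** Apply Lemma 6 with $\mathcal X=\mathcal K$ and the single function $\phi$, and let $q_t$ be a minimizer. Then $\Phi_t\le\Phi_{t-1}+(\xi_t-\nu)\Delta_t$ with $|\Delta_t|\le2\alpha$. By (7),
$$\Phi_0\le2\alpha\sqrt{rN}\;\mathbb E\|\sigma\|\le\mathrm C\alpha\sqrt{rnd}.$$
Since $M\in\mathcal K$,
$$\sum_t\xi_t(Y_t-q_t)\phi_t\le\Phi_N\le\Phi_0+\sum_t(\xi_t-\nu)\Delta_t.$$
Put $V_t=\xi_t[\Delta_t-(Y_t-q_t)\phi_t]$. Rearranging and using (6),
$$\lambda n\mathcal L\le\nu\sum_t(P_t-q_t)\phi_t\le\Phi_0+\sum_t(V_t-\mathbb E_{t-1}V_t).$$

We have $|V_t|\le6\alpha\xi_t$. The last sum is therefore a martingale with increments at most $12\alpha$ and total conditional variance at most $36\alpha^2n$. By Freedman's inequality, it is at most $\mathrm C\alpha(\sqrt{nd}+d)$ with probability at least $1-e^{-d}$. Since $n\ge d$, dividing by $\lambda n$ proves (a).

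**Part (b).** Matrices of rank at most $r$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{r(d+1)}$ [6, Lemma 3.1]. Take $\delta=\min\{1,rd/n\}$. Discretizing the norm and clipping entries to $[-\alpha,\alpha]$ gives a set $\mathcal N\subset[-\alpha,\alpha]^{d_1\times d_2}$ with
$$\log|\mathcal N|\le\mathrm Crd\log(2+n/(rd)),$$
such that every matrix in $\mathcal K_0$ is within Frobenius distance $\delta\alpha\sqrt N$ of $\mathcal N$.

For $\|X\|_\infty\le\alpha$, define
$$Z_t(X)=\tfrac{\lambda}{16}\,\xi_t(Y_t-q_t)\phi(X_t,q_t),\qquad W_t(X)=\prod_{s\le t}(1+Z_s(X)).$$
Here $|Z_t(X)|\le1/4$. Choose $q_t$ to be a root of
$$q\mapsto\sum_{X\in\mathcal N}W_{t-1}(X)\,\phi(X_t,q).$$
A root exists because this continuous function is nonnegative at $-1$ and nonpositive at $1$. With this choice, $\sum_{X\in\mathcal N}W_t(X)=|\mathcal N|$ for all $t$.

From $(1+z)^{-1}\le1-z+2z^2$ and (6),
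$$\mathbb E_{t-1}(1+Z_t(M))^{-1}\le1-\nu\lambda^2\phi_t^2/32.$$
Hence $\exp(n\lambda^2\mathcal L/32)/W_N(M)$ has mean at most one. So, with probability at least $1-e^{-d}$,
$$n\lambda^2\mathcal L/32\le\log W_N(M)+d.$$

Let $X\in\mathcal N$ be nearest to $M$, and put $a_t=\lambda|X_t-M_t|/4\le1/2$. The Lipschitz properties of $\phi$ and $\log(1+z)$ give
$$\log W_N(M)\le\log W_N(X)+\sum_t\xi_ta_t\le\log|\mathcal N|+\sum_t\xi_ta_t.$$
By Cauchy–Schwarz, $\nu\sum_ta_t\le\delta n/4\le rd/4$. Thus
$$\mathbb E\exp\Big(\sum_t\xi_ta_t\Big)\le\exp\Big(2\nu\sum_ta_t\Big)\le e^{rd/2},$$
and $\sum_t\xi_ta_t\le rd/2+d$ with probability at least $1-e^{-d}$. This proves (b).

The bounds in expectation follow from $\mathcal L\le4\alpha^2$, $\alpha\le1/\lambda$ and $e^{-d}\le d/n$. ∎

### A.3 Proof of Theorem 2

Let $0\le m\le m'\le\alpha$ and $s=m'-m$. For fixed $s$, concavity makes $b_-h(m+s)-b_+h(m)$ nonincreasing in $m$. Therefore
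$$p_-(m')-p_+(m)\ge b_+\big(h(m_1)-h(\alpha-s)\big)\ge\mu\big(s-(\alpha-m_1)\big).$$
By symmetry, the same bound holds when $m\le m'\le0$.

Every nondegenerate $J(q)$ lies on one side of zero and satisfies $p_-(J_+(q))\le q\le p_+(J_-(q))$. Its length is thus at most $\alpha-m_1$. Since $J(b_-h(\alpha))=[m_1,\alpha]$, we obtain $2\omega=\alpha-m_1$.

Now suppose $\omega\le\alpha/4$, so that $m_1\ge\alpha/2$. For $m<0<m'$ and $s=m'-m$, concavity gives
$$p_-(m')-p_+(m)\ge\frac{b_-h(\alpha)s}\alpha=\frac{b_+h(m_1)s}\alpha\ge\frac{\mu m_1s}{\alpha}\ge\frac{\mu s}2.$$
Combining the cases, for all $m\le x\le m'$,
$$p_-(m')-p_+(m)\ge\mu\min\{s-2\omega,\ s/2\}\ge\gamma(x-m)+\gamma(m'-x). \tag{9}$$
If $b_-=b_+$, then (9) holds for every link with $\mu=\lambda$ and $\omega=0$.

Let $(m,p)$ be admissible. If $m\le x$, the definition of $\psi$ gives $\psi(x)-p\ge\gamma(x-m)$. If $m\ge x$, then (9) gives $p-\psi(x)\ge\gamma(m-x)$. Since $s\gamma(s)\ge\frac\mu2(s^2-\omega^2)$ for $s\ge0$,
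$$(x-m)(\psi(x)-p)\ge\tfrac\mu2\big((x-m)^2-\omega^2\big).$$

Let $Y_\Omega$ be the observed matrix with zeros outside $\Omega$. Optimality in (4) gives $\langle\psi(\widehat M)-Y_\Omega/\nu,\ \widehat M-M\rangle\le0$. Consequently,
$$\tfrac\mu2\big(\|\widehat M-M\|_F^2-N\omega^2\big)\le\langle Y_\Omega/\nu-P,\ \widehat M-M\rangle\le\frac{2\alpha\sqrt{rN}}\nu\,\|Y_\Omega-\nu P\|.$$
Apply (7) and $\mu\ge\lambda$. ∎

### A.4 Proof of Theorem 3

**The algorithm.** Let $G=\lceil(n/d)^{1/4}\rceil$, and let $\mathcal G$ be the grid of spacing $1/G$ in $[-1,1]$. The functions $w_g(q)=\max\{0,1-G|q-g|\}$, $g\in\mathcal G$, sum to one. Use Lemma 6 with $\phi_g(x,q)=w_g(q)x$ and with $\mathcal X$ the unit nuclear-norm ball.

Each $F_y(q)$ is a sum of expected spectral norms of explicitly samplable matrices with entries in $[-2,2]$. It is $\mathcal O(G^2)$-Lipschitz in $q$. Estimate it by Monte Carlo on a grid of polynomial size, and minimize the larger of the two estimates. By Hoeffding's inequality, polynomially many draws give a $q_t$ whose expected suboptimality is at most $1/N$.

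Lemma 6 then gives $\mathbb E\Phi_N\le\Phi_0+1$. Let $A_g$ be the matrix with entries $\xi_tw_g(q_t)(Y_t-q_t)$. By (7),
$$\mathbb E\sum_g\|A_g\|\le\mathrm CG\sqrt{\nu d}. \tag{10}$$

**A polynomial certificate.** For the analysis, rescale so that $\alpha=1$. This replaces $\lambda$ by $\alpha\lambda$. Put $\delta=\epsilon/6$. The sample size condition implies $G\ge1/(\lambda\delta)$.

Let $c_g$ be the midpoint of $J(g)$, and put $\rho_g=|J(g)|/2+2\delta$. Suppose that $w_g(q)>0$ and that $(m,p)$ is admissible. Write $z=(m-c_g)/\rho_g$. The endpoints of $J(q)$ are within $\delta$ of those of $J(g)$, which has two consequences.

- If $|z|>1$, then $m$ lies at least $\delta$ outside $J(q)$, on the side given by $\operatorname{sign}(z)$. By (6), $\operatorname{sign}(z)(p-q)\ge\lambda\delta$.
- If $|z|\le1+\eta$, then $\operatorname{dist}(m,J(q))\le3\delta+\eta\rho_g\le\epsilon+\eta|J(q)|$.

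Let $T_k$ be the Chebyshev polynomial of degree $k$. Since $T_k(1+\eta)\ge\frac12(1+\sqrt{2\eta})^k$, there is an odd $k\le\mathrm C\eta^{-1/2}\log(1/(\lambda\epsilon))$ with $T_k(1+\eta)\ge3/(\lambda\delta^2)$. This polynomial is odd, bounded by one on $[-1,1]$, and increasing on $[1,\infty)$. Hence
$$T_k(z)(p-q)\ge\frac3\delta\,\mathbf 1_{\{\operatorname{dist}(m,J(q))>\epsilon+\eta|J(q)|\}}-2. \tag{11}$$

**The norm of the certificate.** By (A3), we can write $M_{ij}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|_2^2\le d_1\sqrt r$ and $\sum_j\|v_j\|_2^2\le d_2\sqrt r$. Keep the rows and columns whose vectors have squared norm at most $\sqrt r/\delta$. The resulting submatrix omits at most $2\delta N$ entries.

Let $\gamma_2(X)$ be the minimum of $\max_{i,j}\|a_i\|_2\|a'_j\|_2$ over factorizations $X_{ij}=\langle a_i,a'_j\rangle$. This norm is submultiplicative under entrywise products, by tensoring the factors, and $\|X\|_*\le\sqrt N\gamma_2(X)$.

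On the retained submatrix, $(M_{ij}-c_g)/\rho_g$ has $\gamma_2$-norm at most $\Gamma:=\sqrt r/\delta^2$. Let $B_g$ equal $T_k((M_{ij}-c_g)/\rho_g)$ there and zero elsewhere. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ gives $\gamma_2(B_g)\le(3\Gamma)^k$. By (10) and the sample size condition,
$$\mathbb E\sum_g\langle A_g,B_g\rangle\le\mathrm CG(3\Gamma)^k\sqrt{nd}\le n.$$

Let $K$ be the number of retained entries satisfying (5). Since $q_t$ is independent of $(\xi_t,Y_t)$, inequality (11) bounds the left side from below by $\nu(3\,\mathbb EK/\delta-2N)$. Thus $\mathbb EK\le\delta N$. Including the omitted entries, the expected fraction is at most $3\delta\le\epsilon$.

**Signs.** Return to the original scale, and let $f(0)=1/2$ and $\eta=\lambda/\Lambda$. If $q\ge0$ and $J(q)$ is nondegenerate, then $\Lambda J_-(q)\ge q\ge\lambda J_+(q)$. The case $q<0$ is symmetric. So $\operatorname{dist}(0,J(q))\ge\eta|J(q)|$ for all $q$.

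An entry with the wrong sign therefore satisfies either (5) or $|M_{ij}|\le\epsilon\alpha$. The expected loss is at most $\alpha^2(\epsilon+\epsilon^2)$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

Assume $d_1\le d_2$ without loss of generality.

**Part (a).** Suppose $\omega>0$, and choose $q$ with $|J(q)|=2\omega$. The two constant matrices with values $J_-(q)$ and $J_+(q)$ both admit $P\equiv q$. They then generate the same data, and the average of any estimator's two risks is at least $\omega^2$.

**Part (b).** It suffices to treat $\mathcal L_{\rm sign}$, which the other two losses dominate after taking signs. Set
$$k=\Big\lceil b_-\sqrt{rn/d_2}\Big\rceil\le d_1,\qquad\delta^2=\min\Big\{\alpha^2,\ \frac{r\alpha^2}k,\ \frac{kd_2}{4nb_-^2L^2}\Big\}.$$
Split the rows into $k$ groups of size at most $2d_1/k$. For each group and column, let $M$ take a constant value $\pm\delta$, chosen independently and uniformly. Then $\|M\|_*\le\delta\sqrt{kN}$, so $M\in\mathcal K$. Take $\tau_{ij}=\tau_{\max}$ for all entries.

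Put $p=b_-h(\delta)\le b_-L\delta$. Changing one sign gives two laws whose Hellinger affinity is at least
$$\big(1-\nu+\nu\sqrt{1-p^2}\big)^{2d_1/k}\ge1-\frac{2np^2}{kd_2}\ge\frac12.$$
The two error probabilities of any test sum to at least half the squared affinity. Every entry therefore receives the wrong sign with probability at least $1/16$, and the risk is at least $\delta^2/16$. Substituting the value of $k$ proves (b).

**Part (c).** Let $q_0=b_-h(\alpha)<1$. Then $J(q_0)=[m_1,\alpha]$ has length $w>0$. Put
$$r'=\lfloor r/3\rfloor,\qquad n_0=\frac n{r'd_2},\qquad K=\lfloor n_0^{1/6}\rfloor\ge2,\qquad s^2=\frac{c_0K\log K}{n_0},$$
where $c_0=\min\{16w^2,(1-q_0^2)/(2\Lambda^2)\}$. Then $s\le4w/K^2$ and $r'K\le d_1$.

Form $r'$ groups of rows. Each group consists of $K$ cells, and each cell has $\lfloor d_1/(r'K)\rfloor$ rows. This uses at least half the rows, and the others are set to zero.

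For each group and column, independently draw $\theta\in\{0,\dots,K\}$. It equals $0$ with probability $1/2$ and is otherwise uniform on $[K]$. In that group and column, the entries of cell $x$ equal $\alpha$ if $\theta=0$, and otherwise equal
$$\alpha-(w+s)\cos^2\big(\pi(x-\theta)/K\big).$$
Each group has rank at most three, so $M\in\mathcal K_0$.

If $\theta\notin\{0,x\}$, the squared cosine is at most $1-4/K^2$. Hence the entry lies in $J(q_0)$ whenever $\theta\ne x$, and we give its observation the mean $q_0$. If $\theta=x$, the entry is $m_1-s$, and we use the mean $p_+(m_1-s)\in[q_0-\Lambda s,q_0]$.

Fix an entry $(i,j)$ in cell $x$, and condition on all parameters except its own $\theta$. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the data for $\theta=0$ and $\theta=x$. They differ on one cell of one column, which has at most $n_0/K$ observations in expectation. Bounding each entry's divergence by its chi-square divergence gives
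$$\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le\frac{n_0}K\cdot\frac{\Lambda^2s^2}{1-q_0^2}\le\tfrac12\log K.$$

Let $A$ be the event $\widehat Q_{ij}\le q_0-\lambda s/2$. On $A$ we have $J_+(\widehat Q_{ij})\le\alpha-\lambda s/(2\Lambda)$. Off $A$ we have $J_-(\widehat Q_{ij})\ge m_1-s/2$. The Bayes loss at this entry is thus at least
$$\frac12\Big(\frac{\lambda s}{2\Lambda}\Big)^2\Big[\mathbb P_0(A)+\frac{\mathbb P_x(A^c)}K\Big].$$

If $\mathbb P_x(A)<1/2$, the bracket is at least $1/(2K)$. Otherwise, data processing gives $\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\ge\frac12\log(1/\mathbb P_0(A))-\log2$, so $\mathbb P_0(A)\ge1/(4K)$. In both cases the loss is at least a constant multiple of $s^2/K=c_0\log(K)/n_0$. Since $3\le n_0rd/n\le10$, this proves (c). ∎

### B.2 Proof of Theorem 5

Fix rationals $\beta>0$ and $\eta\in(0,1)$ with
$$b_-h'(0)<\beta(1-\eta)<\beta(1+\eta)<b_+h'(0).$$
Let $\ell$ be a large odd constant. Put $k=k_0\ell$, where the integer $k_0$ is sufficiently large in terms of $\eta$.

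**Step 1: admissible means with no low-degree information.** Let $z$ be uniform on $\{\pm1\}^k$. Put $x=\frac1k\sum_iz_i$ and $A=\{|x|\le\eta/8\}$. Hoeffding's inequality gives $\Pr(A^c)\le2e^{-\eta^2k/128}$.

Every polynomial $\varphi$ of degree less than $13\ell$ satisfies $\|\varphi\|_2\le e^{13\ell}\|\varphi\|_1$ [21, Theorem 9.22]. By Cauchy–Schwarz and the choice of $k_0$,
$$\mathbb E|\varphi|\mathbf 1_{A^c}\le\tfrac\eta8\,\mathbb E|\varphi|\mathbf 1_A,\qquad\text{and hence}\qquad|\mathbb E\,2x\varphi|\le\tfrac\eta2\,\mathbb E|\varphi|\mathbf 1_A.$$

By the Hahn–Banach theorem, there is a function $e$ supported on $A$, with $|e|\le\eta/2$, such that $\mathbb E\,e\varphi=\mathbb E\,2x\varphi$ for all such $\varphi$. These are rational linear constraints, so $e$ can be taken rational. The function $g=2x-e$ has Fourier coefficients $\widehat g(T)=0$ for $|T|<13\ell$.

Define
$$m(z)=4^{-k}(1+2x),\qquad q_0=4^{-k}\beta,\qquad p(z)=q_0(1+g(z)).$$
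Since $|e|\le\eta|1+2x|$, the number $p(z)$ is $\beta m(z)$ times a factor in $[1-\eta,1+\eta]$. Also $h(m)/m\to h'(0)$ as $m\to0$. So every pair $(m(z),p(z))$ is admissible when $\ell$ is large.

We have $\mathbb Ep=q_0$ and $p(-1,\dots,-1)=-q_0$. Therefore
$$\mathbb E|p|\ge q_0(1+2^{1-k}). \tag{12}$$

**Step 2: generating examples from parities.** Let $D=ks+\ell$ with $s\to\infty$. View the secret $v$ as $k$ blocks of $s$ variables, together with $\ell$ spare variables. For $u\in[s]^k$, put $z(u,v)=(v_{i,u_i})_{i\le k}$.

Fix $T\subset[k]$ with $|T|\ge13\ell$. Let $\iota\in\{0,1\}$ be the parity of $|T|$, and put $B=\lceil(|T|-\iota\ell)/(2\ell)\rceil\ge6$. The integer $B\ell-(|T|-\iota\ell)/2$ lies in $[0,\ell)$. Distributing it evenly gives
$$|T|=\iota\ell+2\sum_{a=1}^B(\ell-j_a),\qquad0\le j_a\le\lceil\ell/6\rceil.$$
Partition $T$ into $\iota$ parts of size $\ell$ and, for each $a$, two parts of size $\ell-j_a$.

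For a part of size $\ell-j$, read fresh samples until one consists of a variable from each block in that part and the first $j$ spare variables. This takes $\mathcal O(s^j)$ samples in expectation. The selected variables determine $u_i$ for $i\in T$. Choose the remaining coordinates of $u$ uniformly.

Let $y_T$ be the product of the selected labels. The spare variables cancel in pairs, and $u$ is uniform. In the planted case,
$$\mathbb E[y_T\mid u,v]=\beta_T\prod_{i\in T}z_i(u,v)$$
for a known $\beta_T\ge2^{-k}$. In the null case, $y_T$ is uniform and independent of $u$.

Now generate a pair $(u,y)$ by the following mixture.

- With probability $q_0$, take $u$ uniform and $y=1$.
- With probability $q_0|\widehat g(T)|/\beta_T$, use the procedure for $T$ and set $y=\operatorname{sign}(\widehat g(T))\,y_T$.
- With the remaining probability, take $u$ and $y$ independent and uniform.

These probabilities are valid for large $\ell$, because $\sum_T|\widehat g(T)|\le3\cdot2^{k/2}$. The conditional mean of $y$ is $p(z(u,v))$ in the planted case and $q_0$ in the null case.

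Generating $\lfloor s^{\ell/7}\rfloor$ pairs takes $\mathcal O(s^{\ell/7+\ell/6+1})$ samples in expectation. This is $o(D^{\ell/3})$ for $\ell>42$, so the supply suffices with probability $1-o(1)$.

**Step 3: the matrix instance.** Set $d_1=d_2=s^\ell$, $r=ks$ and $n=d_2\lceil s^{\ell/8}\rceil$. Give the rows independent uniform vectors $u^{(i)}$ and the columns independent uniform secrets $v^{(j)}$. Define
$$M_{ij}=m\big(z(u^{(i)},v^{(j)})\big),\qquad P_{ij}=p\big(z(u^{(i)},v^{(j)})\big).$$
Each column of $M$ is a linear combination of the $ks$ indicators $\mathbf 1_{\{u^{(i)}_a=a'\}}$. Thus $M\in\mathcal K_0$ and (1) holds. For large $s$, we also have $n\ge r^{\ell/9}d\log d$.

Suppose that a polynomial-time estimator $\widehat S$ has expected sign loss at most $\epsilon$ on these instances. We build a test as follows.

1. Draw $\Omega$ and a uniform position $(i^*,j^*)$. With probability $1-o(1)$, this position is unobserved and column $j^*$ has fewer than $\lfloor s^{\ell/7}\rfloor$ observations.
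2. Use pairs from Step 2 for the row vectors and labels of the observed entries in column $j^*$. Use one further pair $(u,y)$ for row $i^*$, and withhold $y$.
3. Draw all remaining row vectors, and the secrets and observations of the other columns, directly.
4. Run the estimator, and accept if $\widehat S_{i^*j^*}=y$.

In the null case, $y$ has mean $q_0$ and is independent of the estimator's input. Hence $\mathbb E\,y\widehat S_{i^*j^*}\le q_0+o(1)$.

In the planted case, the input follows the matrix model up to an event of probability $o(1)$. Since $P_{ij}$ has the sign of $M_{ij}$ and $|P_{ij}|\le\Lambda|M_{ij}|$, Cauchy–Schwarz gives
$$\mathbb E\,y\widehat S_{i^*j^*}\ge\mathbb E|p|-2\Lambda\sqrt\epsilon-o(1).$$

By (12), the test has constant advantage whenever $2\Lambda\sqrt\epsilon\le2^{-k}q_0=\beta\,8^{-k_0\ell}$. For small $\epsilon$, the largest odd $\ell$ satisfying this inequality is at least a constant multiple of $\log(1/\epsilon)$. Choose $c$ so that $c\log(1/\epsilon)\le\ell/9$ for all such $\epsilon$. The instances above then meet the sample size condition of the theorem, and the test contradicts the sparse LPN assumption. ∎
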